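# Multilinear Smoothers and the Risk of Nonparametric Regression With Two Moments

Claude

*Autonomous unpublished manuscript*

In this article we study nonparametric regression when nothing is known about the errors except a bound on their conditional variance. To an estimator in the Gaussian white noise model we attach a multilinear smoother, a statistic that is affine in each response separately. In a Poisson sample from a known design, this smoother has the same mean as the Gaussian estimator and no larger variance, whenever the conditional second moment of the response is at most the noise level. We also prove a converse. It follows that, for a known design and any class of regression functions that is totally bounded in the supremum norm, the two models have the same attainable squared error risks for bounded targets. Here the regression risk is the worst case over error distributions, and the agreement is up to a factor $1\pm\varepsilon$ in the sample size and an exponentially small term. No minimal order of smoothness is needed, in any dimension. When the regression function has Hölder smoothness above half the dimension, local polynomial fits replace knowledge of the design by a lower bound on its density. They do the same for estimation at a point over the class of Fan (1992). For that class, with a bounded target, normal errors are asymptotically least favorable, and the unconditional minimax risk among all estimators is asymptotically $\gamma$ times the risk of the best local linear smoother. The constant $\gamma\in[4/5,1)$ is defined by one Gaussian problem; we do not evaluate it in closed form.

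KEY WORDS: Asymptotic equivalence; Design adaptation; Heavy tails; Local linear regression; Minimax efficiency; White noise.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, and put $m(x)=E(Y\mid X=x)$. The mean squared error of a linear smoother involves the distribution of the responses only through their conditional means and variances. For this reason Fan (1992) could prove, with no assumption on the shape of the error distribution, that the local linear smoother is asymptotically the best linear smoother over a class of functions with bounded curvature at a point.

The theory of nonlinear estimators has no such generality. Its sharp results, such as the minimax risk of wavelet shrinkage (Donoho and Johnstone 1998), are usually proved in the Gaussian white noise model. They are carried over to regression by equivalence theorems that require a known error distribution and a minimal amount of smoothness; see Table 1. The smoothness requirement is necessary for equivalence in Le Cam's sense (Brown and Zhang 1998).

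*Table 1. Comparisons of Regression With White Noise*

| Source | Errors | Smoothness in dimension $d$ | Loss |
|---|---|---|---|
| Brown and Low (1996); Brown, Cai, Low, and Zhang (2002); Reiss (2008) | Normal | Above $d/2$ | Any bounded loss |
| Grama and Nussbaum (2002) | Known regular family | Above $1/2$, $d=1$ | Any bounded loss |
| Theorem 2 (known design, sample size $(1\pm\varepsilon)n$) | Unknown, bounded variance | Any modulus of continuity | Squared error, bounded target |

For unknown error distributions, Cai and Zhou (2009) obtained Gaussian approximations to median regression. Robust estimators of a mean recover Gaussian rates under weak moment conditions, generally with larger constants; see Lugosi and Mendelson (2019) for a survey and Li and Neykov (2026) for recent minimax results in regression. For a single mean, Catoni (2012) obtained the sharp constant in the deviation bound.

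A gap remains even for estimation at a point. The upper bounds come from linear smoothers and the lower bounds from normal submodels, and they differ by a factor of about 1.25 (Donoho and Liu 1991; Fan 1993; see also Young 2026). With normal errors, nonlinear estimators do improve on linear ones (Sacks and Strawderman 1982). These results show only that normal errors are nearly the worst case, as Young, Shah, and Samworth (2026) observe.

Is anything lost by knowing only two moments? We show that under squared error loss the answer is no, for a very large family of problems. The central limit theorem cannot give this conclusion, because it is not uniform over distributions with a given variance. We use instead an inequality that holds in finite samples.

In Section 2 we convert a white noise estimator into a multilinear smoother with the same bias and no larger variance, and we give a conversion in the opposite direction. These results are for Poisson samples and a known design. In Section 3 we deduce the equivalence in the last row of Table 1. Section 4 treats designs that are known only through a lower bound on their density. Section 5 identifies the minimax risk among all estimators over Fan's class with that of a Gaussian problem.

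The algebra behind Section 2 is classical. Variance formulas for multilinear statistics go back to Hoeffding (1948). Under a single distribution, the correspondence between symmetric statistics of a Poisson sample and multiple Wiener integrals was developed by Dynkin and Mandelbaum (1983), using the same products that we use. Kunisky (2021) used orthogonal polynomials to compare norms of likelihood ratios in Gaussian, Poisson, and related families. Our contribution is the observation that one such correspondence preserves means and reduces variances *simultaneously under all regression functions and all error distributions*, together with its statistical consequences.

## 2. MULTILINEAR SMOOTHERS

Let the covariate take values in a standard Borel space and have a known distribution $\mu$. In the *white noise model of size* $\lambda$ we observe
$$Z(a)=\lambda\int a\,m\,d\mu+\sqrt\lambda\,W(a),\qquad a\in L^2(\mu), \tag{2.1}$$
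where $W$ is a centered Gaussian process with $EW(a)W(a')=\int aa'\,d\mu$. When $\mu$ has a density $f_X$, this amounts to observing $m(t)\,dt+(\lambda f_X(t))^{-1/2}dW(t)$. We write $E_m$ for expectation in (2.1), and $E_P$ for expectation when the pairs $(X_j,Y_j)$ have distribution $P$.

Let $T$ be a real statistic in (2.1) with $E_0T^2<\infty$. The Wiener–Itô expansion (Janson 1997) gives unique symmetric kernels $t_k\in L^2(\mu^k)$ such that
$$E_mT=\sum_{k\ge0}\frac{\lambda^k}{k!}\int t_k\,m^{\otimes k}\,d\mu^k,\qquad E_0T^2=\sum_{k\ge0}\frac{\lambda^k}{k!}\int t_k^2\,d\mu^k. \tag{2.2}$$
A *Poisson sample of size* $\lambda$ consists of $N$ independent pairs, where $N$ is an independent Poisson variable with mean $\lambda$. In such a sample each term of the first series has an obvious unbiased estimator.

*Definition 1.* The multilinear smoother attached to $T$ is
$$\tilde T=\sum_{J\subset\{1,\dots,N\}}t_{|J|}\big((X_j)_{j\in J}\big)\prod_{j\in J}Y_j. \tag{2.3}$$
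If $T$ takes values in a separable Hilbert space $H$, we apply (2.3) to each coordinate in a fixed orthonormal basis. We put $\tilde T=0$ when the resulting coordinates are not square summable.

The terms with $|J|=1$ form a linear smoother. As an example, let $T=F(Z(a))$ and $\psi(u)=E_0F(u+Z(a))$. Then
$$\tilde T=\sum_{k=0}^N\psi^{(k)}(0)\,e_k\big(a(X_1)Y_1,\dots,a(X_N)Y_N\big),$$
where $e_k$ is the $k$th elementary symmetric polynomial.

For $|m|\le1$, let $P_m$ be the distribution under which $X\sim\mu$, $Y\in\{-1,1\}$, and $E(Y\mid X)=m(X)$.

**Theorem 1.** Consider $H$-valued statistics and a Poisson sample of size $\lambda>0$.

(a) Let $T$ be a statistic in the white noise model of size $\lambda$ with $E_0\|T\|^4<\infty$. Let $P$ be any distribution with $X\sim\mu$ and $E(Y^2\mid X)\le1$, and let $m$ be its regression function. Then
$$E_P\tilde T=E_mT,\qquad E_P\|\tilde T-\tau\|^2\le E_m\|T-\tau\|^2\quad\text{for all }\tau\in H. \tag{2.4}$$
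Equality holds if $E(Y^2\mid X)=1$.

(b) Let $S$ be a statistic of the Poisson sample with $E_{P_0}\|S\|^4<\infty$, and let $0<\eta<1$. There is a statistic $T$ in the white noise model of size $\lambda/(1-\eta^2)$ such that, for every $m$ with $|m|\le\eta$,
$$E_mT=E_{P_m}S,\qquad E_m\|T-\tau\|^2\le E_{P_m}\|S-\tau\|^2\quad\text{for all }\tau\in H. \tag{2.5}$$

All proofs are in the Appendix. The theorem imposes no smoothness on $m$. The target $\tau$ may be a value of $m$, a nonlinear functional of $m$, or the whole curve.

*Remark 1.* Part (a) has a version for exactly $n$ observations. Draw $N$ from the Poisson distribution conditioned on $N\le n$, and use the first $N$ pairs. Because the loss is nonnegative, the risk is at most $E_m\|T-\tau\|^2/\Pr(\text{Poisson}(\lambda)\le n)$. The denominator tends to 1 if $(n-\lambda)/\sqrt n\to\infty$.

## 3. ASYMPTOTIC PROPERTIES

Part (a) of Theorem 1 involves the second moment of the response, whereas part (b) involves a lower bound on its variance. The difference becomes negligible after we subtract a uniformly accurate pilot estimate. We use the following conditions:

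1. The design distribution $\mu$ is known.
2. The conditional variance is at most $\sigma^2(x)$, a known function that is bounded away from zero.
3. The regression function belongs to a known class $\mathcal M$ that is totally bounded in $L^\infty(\mu)$.

Condition 3 holds for every bounded equicontinuous class on a compact metric space. On $[0,1]^d$ it covers Hölder balls of every positive order and Besov balls $B^s_{p,q}$ with $s>d/p$. Convexity is not required.

Let $\mathcal P(m)$ be the set of all joint distributions with regression function $m$ that satisfy Conditions 1 and 2. The errors may be skewed, may change shape arbitrarily with $x$, and need have no moment of order above two. In this section the white noise model is (2.1) with $m/\sigma$ in place of $m$.

**Theorem 2.** Assume Conditions 1–3 and let $0<\varepsilon<1$. There are $c>0$ and $n_0$, depending only on $(\mu,\sigma,\mathcal M,\varepsilon)$, such that the following statements hold for $n\ge n_0$. Estimators take values in the unit ball of a separable Hilbert space, and each inequality holds for all $m\in\mathcal M$ and all $\tau$ in that ball.

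(a) For every estimator $T$ in the white noise model of size $(1-\varepsilon)n$, there is an estimator $S$ based on $n$ pairs such that
$$\sup_{P\in\mathcal P(m)}E_P\|S-\tau\|^2\le E_m\|T-\tau\|^2+e^{-cn}. \tag{3.1}$$

(b) For every estimator $S$ based on $n$ pairs, there is an estimator $T$ in the white noise model of size $(1+\varepsilon)n$ such that
$$E_m\|T-\tau\|^2\le\sup_{P\in\mathcal P(m)}E_P\|S-\tau\|^2+e^{-cn}. \tag{3.2}$$

One estimator serves for all $m\in\mathcal M$. Hence oracle inequalities, and adaptation to subclasses of $\mathcal M$, pass from either model to the other. Minimax risks pass with their exact constants. For a target $\tau(m)$, let
$$R_n=\inf_S\sup_{m\in\mathcal M}\sup_{P\in\mathcal P(m)}E_P\|S-\tau(m)\|^2,$$
and let $R^W_\lambda$ be the minimax risk in the white noise model of size $\lambda$.

**Corollary 1.** Assume Conditions 1–3. Suppose that $\mathcal M$ is convex, or more generally star-shaped about one of its members. Let $\tau$ be a linear map into a separable Hilbert space that is bounded and not constant on $\mathcal M$. Then $R_n/R_n^W\to1$.

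The choice $\tau(m)=m\in L^2(\mu)$ gives the mean integrated squared error. Thus the corollary includes Besov balls with $p<2$ and $s>d/p$, over which linear smoothers are known not to attain the optimal rate.

**Corollary 2.** Assume Conditions 1–3, and consider any two disjoint subsets of $\mathcal M$ as hypotheses. With the sample sizes of Theorem 2, a test in either model yields a test in the other whose error probability at each $m$ is at most twice as large, plus $2e^{-cn}$. In the regression model the error probability at $m$ is the supremum over $\mathcal P(m)$.

*Remark 2.* Theorem 2(a) does not extend to all bounded losses. Let $\sigma=1$, and test $m\equiv0$ against $m\equiv n^{-1/2}$. Under the null hypothesis let $Y=0$. Under the alternative let $Y=\sqrt n$ with probability $1/n$ and $Y=0$ otherwise. For $n\ge2$, a test of level $\alpha$ has type II error at least
$$(1-\alpha)(1-1/n)^n\ge(1-\alpha)/4.$$
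In white noise of size $\kappa n$ the best type II error is $\Phi(\Phi^{-1}(1-\alpha)-\sqrt\kappa)$, where $\Phi$ is the normal distribution function. For any $\kappa>0$ this is smaller than $(1-\alpha)/4$ when $\alpha$ is close to 1. Hence the two models are not asymptotically equivalent in Le Cam's sense, even after a change of sample size by a constant factor.

## 4. DESIGN ADAPTATION

The kernels in (2.3) depend on the design distribution. To remove this dependence, we divide the data into many small groups of neighboring points and fit a polynomial to each group by least squares. We then use the fitted coefficients as the responses in (2.3). As with the local linear smoother, exact reproduction of polynomials makes the bias insensitive to the roughness of the design.

Let $U\subset\mathbb R^d$ be a closed cube, and let $b$ and $B$ be known, positive, continuous functions on $U$. Let $\mathcal P(b,B)$ consist of all joint distributions with
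$$f_X(t)\ge b(t),\qquad \operatorname{var}(Y\mid X=t)\le B(t),\qquad t\in U.$$
The design density may be discontinuous and unbounded. We compare these distributions with the model
$$dZ(t)=g(t)\,dt+\left(\frac{B(t)}{(1-\varepsilon)\,n\,b(t)}\right)^{1/2}dW(t),\qquad t\in U. \tag{4.1}$$
Partition $U$ into congruent cubes $Q$, called cells, whose side $\delta$ satisfies $n\delta^d/\log^2n\to1$.

**Theorem 3.** Fix a degree $q\ge0$ and $0<\varepsilon<1$. There are positive constants $\rho_0$ and $\Lambda$, depending only on $(d,q,\varepsilon,\min B)$, and $c$ and $n_0$, which may also depend on $U$, $b$, $B$, and the sequence $\delta$, with the following property.

Let $n\ge n_0$, and let $T$ be an estimator in (4.1) with values in the unit ball of a separable Hilbert space. Then there is an estimator $S$ based on $n$ pairs for which the following holds. Suppose that $P\in\mathcal P(b,B)$ and that on each cell $|m-p_Q|\le\rho_Q\le\rho_0$, for some polynomial $p_Q$ of degree at most $q$. Then there is a function $g$, depending on $P$, such that
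$$\sup_Q|g-p_Q|\le\Lambda\rho_Q,\qquad \Big|\delta^{-d}\int_Q(g-p_Q)\Big|\le\rho_Q \tag{4.2}$$
for every cell, and
$$E_P\|S-\tau\|^2\le E_g\|T-\tau\|^2+e^{-c\log^2n}\qquad\text{for all }\|\tau\|\le1. \tag{4.3}$$

For smooth regression functions, $g$ may be replaced by $m$.

**Corollary 3.** Let $m$ range over a fixed Hölder ball of order $s>d/2$ on $U$, and take $q=\lceil s\rceil-1$. For some $c>0$ and all large $n$, the estimator of Theorem 3 satisfies
$$E_P\|S-\tau\|^2\le(1+\varepsilon)E_m\|T-\tau\|^2+e^{-c\log^2n},$$
uniformly over such $m$, over $P\in\mathcal P(b,B)$, and over $\|\tau\|\le1$.

## 5. BEST SMOOTHERS

We return to estimation at a point $x\in\mathbb R$. Let $f_X$ and $\sigma^2$ be fixed functions that are positive and continuous at $x$. Let $\mathcal C_2$ be the class of all joint distributions with design density $f_X$, conditional variance $\sigma^2$, and a regression function satisfying
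$$|m(t)-m(x)-m'(x)(t-x)|\le\frac C2(t-x)^2\ \text{ for all }t,\qquad |m(x)|\le C^*. \tag{5.1}$$
Here $C$ and $C^*$ are positive constants. As in Fan (1993), we bound the target and use the unconditional risk. The asymptotic risk of the best linear smoother (Fan 1992, theorem 3) is
$$R_L(n)=\frac34\,15^{-1/5}\left(\frac{\sqrt C\,\sigma^2(x)}{nf_X(x)}\right)^{4/5}.$$

Let $R_*$ be the minimax mean squared error for estimating $g(0)$ from
$$dZ(u)=g(u)\,du+dW(u),\quad u\in\mathbb R,\qquad g\in\mathcal G=\{g:|g(u)-g(0)|\le u^2/2\text{ for all }u\}. \tag{5.2}$$
Put $\gamma=R_*/(\tfrac34\,15^{-1/5})$.

**Theorem 4.** With the infimum taken over all estimators,
$$\inf_{\hat m}\sup_{P\in\mathcal C_2}E_P(\hat m-m(x))^2=\gamma R_L(n)(1+o(1)). \tag{5.3}$$
The same formula holds when the errors are restricted to be normal, and $4/5\le\gamma<1$.

Moreover, given positive numbers $b$, $B$, and $r$, there is an estimator depending only on $(b,B,r,C,C^*)$ whose risk is at most
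$$R_*\big(\sqrt C\,B/(nb)\big)^{4/5}(1+o(1)). \tag{5.4}$$
This bound is uniform over all distributions that satisfy (5.1) and have design density at least $b$ and conditional variance at most $B$ on $[x-r,x+r]$.

Thus the efficiency of the best local linear smoother among all estimators, measured as a ratio of sample sizes, is $\gamma^{5/4}$. The whole improvement that is possible for normal errors is also possible for arbitrary errors of the same variance, and it requires no smoothness of the design.

*Remark 3.* The reduction of the normal problem to (5.2) follows the renormalization argument of Donoho and Low (1992). The bound $\gamma\ge4/5$ comes from Donoho, Liu, and MacGibbon (1990), and $\gamma<1$ is the phenomenon found by Sacks and Strawderman (1982). We include short proofs of these points. What is new in Theorem 4 is the matching upper bound over all error distributions and rough designs.

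*Remark 4.* Our estimators use the bound on the variance, as does the optimal bandwidth of the local linear smoother. We make no claim about their computational cost.

## APPENDIX: PROOFS

We use four standard facts.

First, estimators may use auxiliary randomization, because averaging it out does not increase a squared error risk. Projection onto a closed convex set that contains the target does not increase the loss.

Second, a white noise observation $Z$ of size $\lambda=\lambda_1+\lambda_2$ can be split into independent observations of sizes $\lambda_1$ and $\lambda_2$. Take $Z_1=(\lambda_1/\lambda)Z+(\lambda_1\lambda_2/\lambda)^{1/2}W'$ and $Z_2=Z-Z_1$, with $W'$ an independent copy of $W$.

Third, given $n$ independent copies of a variable with variance at most $v$, the median of the means of blocks of length $\lceil8v/t^2\rceil$ is within $t$ of the mean, except with probability $e^{-cn}$ for large $n$. This follows from the inequalities of Chebyshev and Hoeffding, and the constants depend only on $v/t^2$.

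Fourth, for a Poisson sample of size $\lambda$ and an integrable function $u$,
$$E\prod_{j\le N}u(X_j,Y_j)=\exp\{\lambda(Eu(X,Y)-1)\}. \tag{A.1}$$

We also use the following consequence of Schur's product theorem. If $k_1$ and $k_2$ are nonnegative definite kernels, then
$$e^{k_1+k_2}-e^{k_1}=e^{k_1}\sum_{l\ge1}k_2^l/l!\quad\text{is nonnegative definite.} \tag{A.2}$$

### Proof of Theorem 1

It suffices to treat real statistics, and to show that means are preserved and second moments do not increase. The general case follows by summing over coordinates.

(a) For later use we allow $Y\in\mathbb R^p$ with $\Sigma(X)=E(YY^\top\mid X)\preceq I$. In (2.1) the functions $a$ and $m$ then take values in $\mathbb R^p$, and their products are inner products. In (2.3) the kernel $t_{|J|}$ is a tensor, which is applied to $\otimes_{j\in J}Y_j$.

For bounded $a$, put
$$\mathcal E(a)=\exp\Big\{Z(a)-\frac\lambda2\int|a|^2d\mu\Big\},\qquad D(a)=\exp\Big\{\lambda\int a^\top m\,d\mu\Big\}.$$
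Then $E_m\mathcal E(a)=D(a)$. Hence the kernels of $\mathcal E(a)$ are $a^{\otimes k}$, and
$$\tilde{\mathcal E}(a)=\prod_{j\le N}\big(1+a(X_j)^\top Y_j\big).$$
By (A.1), $E_P\tilde{\mathcal E}(a)=D(a)$ and
$$E_P\tilde{\mathcal E}(a)\tilde{\mathcal E}(a')=D(a)D(a')\exp\Big\{\lambda\int a^\top\Sigma a'\,d\mu\Big\}.$$
In the white noise model,
$$E_m\mathcal E(a)\mathcal E(a')=D(a)D(a')\exp\Big\{\lambda\int a^\top a'\,d\mu\Big\}.$$
Apply (A.2) with $k_1=\lambda\int a^\top\Sigma a'\,d\mu$ and $k_2=\lambda\int a^\top(I-\Sigma)a'\,d\mu$. For every finite linear combination $T$ of the $\mathcal E(a)$ we obtain
$$E_P\tilde T=E_mT,\qquad E_P\tilde T^2\le E_mT^2, \tag{A.3}$$
with equality when $\Sigma=I$.

These linear combinations are dense in $L^4$ under $m=0$ (Janson 1997, chap. 2). Given a general $T$, choose combinations $T_i$ with $E_0(T_i-T)^4\to0$. The likelihood ratio of $m$ to $0$ is $\mathcal E(m)$, which is square integrable. Hence $E_m(T_i-T)^2\to0$ by the Cauchy–Schwarz inequality, and (A.3) shows that $\tilde T_i$ is a Cauchy sequence in $L^2$ under $P$.

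By (2.2), each kernel of $T_i$ converges in $L^2(\mu^k)$ to the corresponding kernel of $T$. Given $N$, the sum (2.3) is finite and the covariates are independent with distribution $\mu$. Therefore $\tilde T_i\to\tilde T$ in probability under $P$. The $L^2$ limit is thus $\tilde T$, and (A.3) passes to the limit.

(b) Averaging over permutations of the sample, we may assume that $S$ is symmetric. For bounded real functions $a_0$ and $a$, put
$$F(a_0,a)=\prod_{j\le N}\big(1+a_0(X_j)+a(X_j)Y_j\big).$$
In the white noise model of size $\lambda/(1-\eta^2)$, put
$$G(a_0,a)=\exp\Big\{\lambda\int a_0\,d\mu\Big\}\,\mathcal E\big((1-\eta^2)a\big),$$
where $\mathcal E$ is formed with that size.

Under $P_m$ and under $m$, respectively, both statistics have mean $\exp\{\lambda\int(a_0+am)\,d\mu\}$. The expectation of a product of two $G$'s is the product of their means times $e^{k_1}$, where
$$k_1=\lambda(1-\eta^2)\int aa'\,d\mu.$$
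Because $Y^2=1$, formula (A.1) shows that the corresponding factor for two $F$'s is $e^{k_1+k_2}$, where
$$k_2=\lambda\int\big[(a_0+ma)(a_0'+ma')+(\eta^2-m^2)aa'\big]\,d\mu.$$
This kernel is nonnegative definite when $|m|\le\eta$. By (A.2), replacing each $F$ by the corresponding $G$ in a finite linear combination preserves the mean and does not increase the second moment, for every such $m$.

Every bounded function of $(x,y)$ with $y=\pm1$ has the form $1+a_0(x)+a(x)y$. Hence the $F$'s include all products $\prod_ju(X_j,Y_j)$ with $0\le u\le1$. These products are closed under multiplication and generate the symmetric events. By the monotone class theorem, there are linear combinations $S_i$ of the $F$'s with $E_{P_0}(S_i-S)^4\to0$.

The likelihood ratio $\prod_j(1+m(X_j)Y_j)$ is square integrable under $P_0$, so $S_i\to S$ in $L^2$ under every $P_m$. The corresponding combinations $T_i$ of the $G$'s are therefore Cauchy in $L^2$ for every $|m|\le\eta$. The white noise distributions are mutually absolutely continuous, so the limit $T$ is the same for all $m$. It satisfies (2.5). ∎

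### Proof of Theorem 2

Dividing $Y$ by $\sigma(X)$, we may take $\sigma=1$; Condition 3 is preserved. Choose $\eta\in(0,1)$ so that
$$(1+\eta^2)(1-\varepsilon)\le1-\varepsilon/2,\qquad (1+\varepsilon/4)/(1-\eta^2)\le1+\varepsilon/2.$$

*The pilot.* The closure of $\mathcal M$ in $L^\infty(\mu)$ is compact. Its injection into $L^2(\mu)$ therefore has a uniformly continuous inverse. Choose $\zeta>0$ such that members of $\mathcal M$ within $4\zeta$ in $L^2$ are within $\eta$ in $L^\infty$. Let $m_1,\dots,m_K\in\mathcal M$ be a $\zeta$-net in $L^2$, and let $\{\phi_l\}$ be an orthonormal basis of their span.

The variable $Y\phi_l(X)$ has mean $\int m\phi_l\,d\mu$ and variance at most $1+\sup_{\mathcal M}\|m\|_\infty^2$. From $\lfloor\varepsilon n/4\rfloor$ pairs, medians of means estimate the projection of $m$ on the span to within $\zeta$, except with exponentially small probability. Let $m_{\hat\imath}$ be the net point nearest to this estimate. When the estimate is accurate, both $m$ and $m_{\hat\imath}$ are within $2\zeta$ of it. Thus, for large $n$ and uniformly in $m$ and $P$,
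$$\Pr(\|m-m_{\hat\imath}\|_\infty>\eta)\le e^{-c_1n}. \tag{A.4}$$
The same bound is available from white noise of size at least $\varepsilon n/2$, using the observed coefficients.

(a) Compute the pilot from the first $\lfloor\varepsilon n/4\rfloor$ pairs, and condition on $\hat\imath=i$ with $\|m-m_i\|_\infty\le\eta$. For the remaining pairs put
$$Y'=\frac{Y-m_i(X)}{\sqrt{1+\eta^2}},\qquad m'=\frac{m-m_i}{\sqrt{1+\eta^2}}.$$
Then $E(Y'\mid X)=m'(X)$ and $E(Y'^2\mid X)\le1$.

Let $\lambda=(1+\eta^2)(1-\varepsilon)n$. A known affine transformation turns white noise of size $\lambda$ with drift $m'$ into white noise of size $(1-\varepsilon)n$ with drift $m$. So $T$ is a bounded statistic in the former model. Form its multilinear smoother from a Poisson sample of size $\lambda$ of the pairs $(X,Y')$, and project the result onto the unit ball. By Theorem 1(a), its risk is at most $E_m\|T-\tau\|^2$.

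The Poisson count exceeds the number of remaining pairs with exponentially small probability, and in that case we report 0. The loss never exceeds 4. Together with (A.4), this gives (3.1).

(b) Let $\lambda=(1+\varepsilon/4)n$, and consider a Poisson sample of size $\lambda$ of pairs $(X_j,\xi_j)$ with $\xi_j=\pm1$. If $N\ge n$, let $S_i$ be the value of $S$ at the pairs $(X_j,m_i(X_j)+\xi_j)$, $j\le n$. Otherwise let $S_i=0$.

Suppose that $\|m-m_i\|_\infty\le\eta$. Under $P_{m-m_i}$ the pair $(X,m_i(X)+\xi)$ has a distribution in $\mathcal P(m)$. Hence the risk of $S_i$ is at most
$$\sup_{P\in\mathcal P(m)}E_P\|S-\tau\|^2+4\Pr(N<n).$$
Theorem 1(b) gives a statistic $T_i$ that obeys the same bound in white noise of size $\lambda/(1-\eta^2)$ with drift $m-m_i$.

Split the observed white noise into a part of that size and an independent remainder, whose size is at least $\varepsilon n/2$. Compute $\hat\imath$ from the remainder. Subtract the drift $m_{\hat\imath}$ from the first part, apply $T_{\hat\imath}$, and project onto the unit ball. Now (3.2) follows from (A.4). ∎

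### Proofs of Corollaries 1 and 2

For Corollary 1, we may translate the white noise model so that $\mathcal M$ is star-shaped about 0. Let $\lambda\le\lambda'$ and $t=(\lambda/\lambda')^{1/2}$. The model of size $\lambda'$ with drift $tm$ is a rescaling of the model of size $\lambda$ with drift $m$. Since $t\mathcal M\subset\mathcal M$, we have $R^W_{\lambda'}\ge t^2R^W_\lambda$. Thus $\lambda R_\lambda^W$ is nondecreasing, and Theorem 2 gives
$$\frac{R_n^W}{1+\varepsilon}-O(e^{-cn})\le R_n\le\frac{R_n^W}{1-\varepsilon}+O(e^{-cn}).$$
Also $R_1^W>0$, because $\tau$ is not constant and the white noise distributions are mutually absolutely continuous. Hence $R_n^W\ge R_1^W/n$, and the exponential terms are negligible. Let $\varepsilon\to0$.

For Corollary 2, let $\tau=0$ under the null hypothesis and $\tau=1$ under the alternative. The squared error risk of a test function with values in $[0,1]$ is at most its error probability. Transfer the test function by Theorem 2 and clip the result to $[0,1]$. Call the clipped value $u$, and reject with probability
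$$\chi(u)=2u^2\ \ (u\le1/2),\qquad \chi(u)=1-2(1-u)^2\ \ (u>1/2).$$
The claim follows from $\chi(u)\le2u^2$ and $1-\chi(u)\le2(1-u)^2$. ∎

### Proof of Theorem 3

On each cell let $\varphi=(\varphi_1,\dots,\varphi_p)^\top$, with $\varphi_1=1$, be an orthonormal basis of the polynomials of degree at most $q$ under the uniform probability. Then $|\varphi|\le\Lambda_0$, a constant depending on $(d,q)$. Choose $\eta\in(0,1/8)$ such that
$$\frac{\Lambda_0\eta}{1-\eta}\le1,\qquad \frac{(1+\eta)^3}{(1-\eta)^2(1-4\eta)}<\frac1{1-\varepsilon}. \tag{A.5}$$
Call $k$ points of a cell *balanced* if their Gram matrix $\Gamma=k^{-1}\sum_j\varphi(X_j)\varphi(X_j)^\top$ satisfies $\|\Gamma-I\|\le\eta$ in operator norm. Fix $k$ so large that each of the following events has probability at least $1-\eta/2$:

- $k$ independent uniform points are balanced;
- a Poisson variable with mean $(1+\eta)k$ is at least $k$.

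Put $\rho_0^2=\eta\min B/k$, $b_Q=\inf_Qb$, and $B_Q=\sup_QB$.

*Local fits.* Take a Poisson sample of size $(1-\eta)n$. Assign its points in $Q$ independently and uniformly to
$$K_Q=\left\lfloor\frac{(1-\eta)nb_Q\delta^d}{(1+\eta)k}\right\rfloor$$
groups. Each $K_Q$ is of order $\log^2n$. The groups are independent Poisson samples, identically distributed within each cell. Call a group *usable* if it contains $k$ balanced points. Because $f_X\ge b_Q$ on $Q$, the covariates of a group are distributed as the superposition of a uniform Poisson sample of size $(1+\eta)k$ and another Poisson sample. Hence a group is usable with probability at least $1-\eta$.

In each usable group choose $k$ balanced points by a rule that does not involve the responses, and let $V\in\mathbb R^p$ be the vector of least squares coefficients. For the analysis, imagine an unlimited supply of groups. The vectors from successive usable groups of a cell are then independent and identically distributed, and different cells are independent. Let $\theta_Q=EV$, and define $g=\theta_Q^\top\varphi$ on $Q$.

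Given the covariates, $V$ has covariance at most $B_Q\Gamma^{-1}/k$. Its conditional mean is the coefficient vector of $p_Q$ plus the vector $\beta$ of least squares coefficients of $m-p_Q$. Since $\beta^\top\Gamma\beta\le\rho_Q^2$, we have $|\beta|^2\le\rho_Q^2/(1-\eta)$. This proves the first part of (4.2) with $\Lambda=2\Lambda_0$. It also gives
$$\operatorname{cov}(V)\preceq\frac{B_Q/k+\rho_0^2}{1-\eta}\,I\preceq v_QI,\qquad v_Q=\frac{(1+\eta)B_Q}{(1-\eta)k}.$$

The first coordinate of $\beta$ is a weighted sum of values of $m-p_Q$, with weights $k^{-1}[\Gamma^{-1}\varphi(X_j)]_1$. These weights sum to 1, and they are nonnegative by the first part of (A.5). So $|\beta_1|\le\rho_Q$. The average of $g-p_Q$ over $Q$ is $E\beta_1$, which proves the second part of (4.2).

*Transfer.* From the first $\lfloor\eta K_Q\rfloor$ vectors of each cell, form a pilot $\tilde\theta_Q$ by coordinatewise medians of means. Except with probability $e^{-c_1\log^2n}$, it satisfies $|\tilde\theta_Q-\theta_Q|^2\le\eta v_Q$. Condition on pilots that satisfy this bound in all cells. For the later vectors,
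$$Y'=\frac{V-\tilde\theta_Q}{\sqrt{(1+\eta)v_Q}}\qquad\text{satisfies}\qquad EY'Y'^\top\preceq I.$$

In each cell take an independent Poisson number of these vectors, with mean $\lambda_Q=(1-4\eta)K_Q$. Together they form a Poisson sample whose covariate is the cell label, with known distribution proportional to $\lambda_Q$. The associated white noise model amounts to observing independent vectors
$$N(\theta_Q,w_QI),\qquad w_Q=(1+\eta)v_Q/\lambda_Q. \tag{A.6}$$
By (A.5) and the uniform continuity of $b$ and $B$, for large $n$ we have
$$w_Q\delta^d\le\frac{B(t)}{(1-\varepsilon)nb(t)}\qquad\text{for all }t\in Q.$$

The vector (A.6) is distributed as $\delta^{-d}\int_Q\varphi\,dZ$ for white noise on $Q$ with drift $g$ and squared noise level $w_Q\delta^d$. The component of that white noise orthogonal to the polynomials has no drift and can be simulated. Adding further independent noise produces exactly (4.1). Averaging $T$ over the simulated noise therefore gives a bounded statistic of (A.6) with risk at most $E_g\|T-\tau\|^2$.

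Let $S$ be the multilinear smoother of this statistic, projected onto the unit ball. Its kernels are derivatives of a Gaussian convolution, so they depend continuously on the pilots. By the vector form of Theorem 1(a), the conditional risk of $S$ is at most $E_g\|T-\tau\|^2$.

Finally, report 0 if the construction needs more than $n$ pairs, or more usable groups than some cell contains. Except with probability $e^{-c_2\log^2n}$, a given cell contains at least $(1-2\eta)K_Q$ usable groups and its Poisson count is at most $(1-3\eta)K_Q$. For large $n$ there are at most $n$ cells, and the loss never exceeds 4. A union bound gives (4.3). ∎

### Proof of Corollary 3

Taylor polynomials give $\rho_Q=O(\delta^s)$, so $\|g-m\|_\infty=O(\delta^s)$. In (4.1), the log-likelihood ratio of $g$ to $m$ is distributed under $g$ as $N(\Delta^2/2,\Delta^2)$, with $\Delta^2=O(n\delta^{2s})$. Since $s>d/2$, this is $O(n^{-\kappa})$ for some $\kappa>0$. The likelihood ratio thus exceeds $1+\varepsilon$ with probability at most $\exp(-c_1n^\kappa)$ under $g$. Hence
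$$E_g\|T-\tau\|^2\le(1+\varepsilon)E_m\|T-\tau\|^2+4\exp(-c_1n^\kappa),$$
and the result follows from (4.3). ∎

### Proof of Theorem 4

Let $R(A)$ be the minimax risk in (5.2) when $Z$ is observed only on $[-A,A]$. Suppose instead that the window is $[-r,r]$, the squared noise level is $\nu$, and the bound $u^2/2$ is replaced by $Cu^2/2$. Rescaling shows that the minimax risk is then
$$(\sqrt C\,\nu)^{4/5}R(r/h),\qquad h=(\nu/C^2)^{1/5}. \tag{A.7}$$
Let $\mathcal G_M$ consist of those $g\in\mathcal G$ with $|g(0)|\le M$ and $g(u)=0$ for $u^2>2M$. Let $R_{[M]}$ be the minimax risk over $\mathcal G_M$.

*Step 1: $\sup_MR_{[M]}=R_*=\lim_{A\to\infty}R(A)$.* Clearly $R_{[M]}\le R_*\le R(A)$, and $R(A)$ is nonincreasing.

For the reverse inequality, suppose that we observe on $[-\sqrt{2M},\sqrt{2M}]$ with squared noise level $1/(1+\varepsilon)$. Split the observation into independent copies with squared levels $1$ and $1/\varepsilon$. Let $\tilde\theta$ be the average of the second copy over $[-1,1]$. Its error is normal, with mean and variance bounded uniformly in $g$ and $M$.

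If $|\tilde\theta-g(0)|\le M$, then $g-\tilde\theta$, extended by zero outside the window, belongs to $\mathcal G_M$. Subtract the drift $\tilde\theta$ from the first copy and extend it by simulated noise. Apply a nearly minimax estimator for $\mathcal G_M$ with values in $[-M,M]$, and add $\tilde\theta$ back. If $|\tilde\theta-g(0)|>M$, the error is at most $2|\tilde\theta-g(0)|$, so this event contributes $o(1)$ to the risk as $M\to\infty$. By (A.7),
$$(1+\varepsilon)^{-4/5}\lim_{A\to\infty}R(A)\le\sup_MR_{[M]}.$$
Let $\varepsilon\to0$.

*Step 2: The upper bound.* Take $x=0$ and fix $\varepsilon$. Apply Theorem 3, scaled to the interval $[-C^*,C^*]$, with $q=1$ and $U=[-r,r]$. Since $\rho_0$ does not depend on $U$, we may first decrease $r$ so that $Cr^2/2\le\rho_0$. On every cell take $p_Q(t)=m(0)+m'(0)t$ and $\rho_Q=\sup_QCt^2/2$.

Let $\Pi$ be the orthogonal projection onto even functions that are constant on cells. The noise level in (4.1) is now constant. So from an observation with drift $g$ we can produce one with drift $\Pi g$ and the same level, by replacing the orthogonal component with simulated noise. The projection removes the slope. By the second part of (4.2),
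$$|\Pi g(t)-m(0)|\le\frac C2(|t|+\delta)^2\le\frac C2\big[(1+\varepsilon)t^2+(1+1/\varepsilon)\delta^2\big].$$
Hence $\Pi g$ is uniformly within $O(\delta^2)$ of a function $g^*$ with $|g^*(t)-m(0)|\le(1+\varepsilon)Ct^2/2$. The white noise distributions with drifts $\Pi g$ and $g^*$ differ in total variation by $O(\sqrt n\,\delta^2)=o(n^{-4/5})$.

Let $T$ apply to the projected observation a nearly minimax estimator for curvature bound $(1+\varepsilon)C$, clipped to $[-C^*,C^*]$. By (4.3), (A.7), and Step 1, the resulting $S$ has risk at most
$$R_*\left(\frac{\sqrt{(1+\varepsilon)C}\,B}{(1-\varepsilon)nb}\right)^{4/5}(1+o(1)),$$
uniformly over the distributions in question. Letting $\varepsilon\to0$ slowly with $n$ proves (5.4). By continuity we may take $b$ and $B$ arbitrarily close to $f_X(x)$ and $\sigma^2(x)$. This proves the upper bound in (5.3).

*Step 3: The lower bound.* Take normal errors, and define $h$ by $C^2h^5=\sigma^2(x)/(nf_X(x))$. For $g\in\mathcal G_M$ put $m_g(t)=Ch^2g((t-x)/h)$. This function satisfies (5.1) for large $n$.

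Given the covariates, the log-likelihood ratios of the $m_g$ to $0$ are jointly normal under $m=0$, with means equal to minus half their variances. Their covariances satisfy
$$\sum_{j=1}^n\frac{m_g(X_j)m_{g'}(X_j)}{\sigma^2(X_j)}\longrightarrow\int gg'$$
in probability. Hence, on every finite subset of $\mathcal G_M$, the experiments converge to (5.2). By the asymptotic minimax theorem (Le Cam 1986, chap. 7), the lower limit of the minimax risk divided by $C^2h^4$ is at least the minimax risk of (5.2) over that subset.

The supremum of these risks over finite subsets is $R_{[M]}$. Indeed, the estimators with values in $[-M,M]$ form a weakly compact set in $L^2$ under $g=0$. On this set each risk is convex and norm continuous, hence weakly lower semicontinuous, and the finite intersection property applies. Step 1 now gives the lower bound in (5.3), using normal errors only.

*Step 4: The bounds on $\gamma$.* Let $h=15^{1/5}$. The functions $\theta(1-u^2/h^2)_+$ with $|\theta|\le h^2/2$ belong to $\mathcal G$. They form a bounded normal mean problem with noise variance $15/(16h)$ and linear minimax risk $3/(4h)$. The minimax risk of a bounded normal mean problem is at least $4/5$ of its linear minimax risk (Donoho et al. 1990). Thus $\gamma\ge4/5$.

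Next, let $L=\frac3{4h}\int(1-u^2/h^2)_+\,dZ(u)$. It is normal, with bias at most $h^2/10$ and variance $3/(5h)$, so its risk is at most $3/(4h)$. Let $\bar Z$ be the average of the observation over $[-A,A]$. It has bias at most $A^2/6$ and variance $1/(2A)$.

Put $w=A^2/3$, and let $L^*$ be the projection of $L$ onto $[\bar Z-w,\bar Z+w]$. Write $D=(|\bar Z-g(0)|-w)_+$. We always have $|L^*-g(0)|\le2w+D$. When $D=0$ we also have $|L^*-g(0)|\le|L-g(0)|$. Therefore
$$E(L^*-g(0))^2\le\frac3{4h}-E\big[(L-g(0))^2-4w^2\big]_++E\big[(2w+D)^2;\,D>0\big].$$
For large $A$, uniformly over $\mathcal G$, normal tail bounds show that the subtracted term is at least $e^{-c_1A^4}$ and that the last term is at most $e^{-c_2A^5}$. Taking $A$ large gives $R_*<3/(4h)$, that is, $\gamma<1$. ∎
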